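# A Short Proof of Uniqueness in Routing Games with Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network whose users split their demands over routes, each minimizing a combination of its own cost and the costs of the others. Link delays are strictly increasing, convex and continuously differentiable, and equilibria are taken to have finite delays. The main theorem of Azad, Altman and El-Azouzi asserts that two Nash equilibria coincide if, in both, all users use exactly the same set of links. We derive it for every topology from one identity, without Kuhn–Tucker multipliers and without any earlier uniqueness theorem. The original statement puts no condition on the degrees of cooperation, and it is false for some of them. Our proof covers every choice of degrees for which it is true, including every common degree other than $1/2$. For each remaining choice we give a two-link counterexample. The same identity also determines the arbitrary nonnegative cooperation weights for which this uniqueness property holds in all networks.

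## I. Introduction

In a routing game, finitely many users share a network and each decides how to split its own demand. Uniqueness of the Nash equilibrium has been a central question since the work of Orda, Rom and Shimkin [2]. For selfish users they proved it on parallel links. They also proved it in general networks among equilibria with *all-positive flows* on a given set of links, meaning that every user uses exactly those links; see also [3]. Later work identified the topologies [4], [5] and the cost functions [6], [7] that guarantee uniqueness, and extended the parallel links result to polymatroids [8], [9].

Azad, Altman and El-Azouzi [1] gave each user $i$ a *degree of cooperation* $\alpha^i\in[0,1]$. Their main theorem carries the all-positive flows result over to this model, and appears in two forms in [1, Sec. V]. For parallel links, the proof compares the multipliers of two equilibria, partitions the links and the users, and shows in turn that total flows, multipliers and user flows agree. For general topology, it sums the Kuhn–Tucker equations with a common degree of cooperation and leaves the rest to the proof of [2, Theorem 3.3].

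In this work we give one short, self-contained proof of both forms.

Firstly, we observe that user $i$ can perturb its strategy in the direction in which *any* user $j$ moves between the two equilibria. This gives an $I\times I$ table of equations, where $I$ is the number of users. A weighted sum of the whole table shows that the total flows agree. Its diagonal then shows that the user flows agree (Theorem 1).

Secondly, we show that the proof loses no generality. The statements in [1] need a condition on the degrees of cooperation, and the condition our proof uses is necessary (Corollary 1). It holds, for example, when all degrees are below $1/2$ or all are above $1/2$. We also find the exact condition for all-positive flows under general cooperation weights (Theorem 2), a case that [1] sets aside as harder.

The closest earlier proof is that of [2, Theorem 3.3]. Summing marginal costs over users, and treating total flows before user flows, are ideas from there and from [1]. Pairing a difference of monotone link functions with a difference of flows is a classical device for nonlinear electrical networks; see [10]. Optimality conditions without multipliers are also standard, and [9] uses them for selfish users on polymatroids. Our contribution is the reduction of the cooperative theorem to a single identity, together with weights that reach its exact range of validity.

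Section II describes the model and Section III gives two examples. Section IV contains the proofs, with the main one in Section IV-B. Section V concludes.

## II. System Model

Let $(\mathcal V,\mathcal L)$ be a finite directed network, with parallel links allowed. It is shared by users $\mathcal I=\{1,\dots,I\}$, where $I\ge2$. User $i$ has a fixed net supply $r^i_v$ at each node $v$, and its strategy space is

$$
\mathbf F^i=\Big\{\mathbf f^i\in[0,\infty)^{\mathcal L}:\ \sum_{l\in \mathrm{Out}(v)}f^i_l-\sum_{l\in \mathrm{In}(v)}f^i_l=r^i_v\ \text{ for all } v\Big\}.
$$

This includes shipping a demand $r^i$ from a source to a destination, which may differ between users.

For a profile $\mathbf f=(\mathbf f^1,\dots,\mathbf f^I)$, the total flow on link $l$ is $f_l=\sum_i f^i_l$ and its delay is $T_l(f_l)$. The individual cost of user $i$ is

$$
J^i(\mathbf f)=\sum_l f^i_l\,T_l(f_l).
$$

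### A. Nash equilibrium

**Definition 1.** A user with degree of cooperation $\alpha^i\in[0,1]$ has the operating cost

$$
\hat J^i=(1-\alpha^i)J^i+\alpha^i\sum_{k\ne i}J^k=(1-2\alpha^i)J^i+\alpha^i\sum_{k\in\mathcal I}J^k. \tag{1}
$$

A profile $\mathbf f$ is a *Nash equilibrium* if each $\mathbf f^i$ minimizes $\hat J^i$ over $\mathbf F^i$ when the other strategies are held fixed.

The cost (1) is the one whose Kuhn–Tucker equations are written in [1, Sec. V-B]. The formula for $\hat J^i$ there does not specify the range of $k$. Including $k=i$ gives a positive multiple of (1) with degree $\alpha^i/(1+\alpha^i)$, so our results cover that reading too.

**Definition 2.** A profile is *all-positive on* $\mathcal L_1\subseteq\mathcal L$ if, for every user $i$, we have $f^i_l>0$ for $l\in\mathcal L_1$ and $f^i_l=0$ for $l\notin\mathcal L_1$.

## III. Examples of the Role of Cooperation

Take two parallel links with delay $1+x$ and two users with demand $2$ each. Write $\mathbf f^1=(1+s,1-s)$ and $\mathbf f^2=(1+t,1-t)$. Then

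$$
J^1=6+2s(s+t),\qquad J^2=6+2t(s+t).
$$

*Example 1) Symmetric cooperation.* Let $\alpha^1=\alpha^2=1/2$. Both users minimize $6+(s+t)^2$. Every profile with $t=-s$ and $|s|<1$ is therefore an equilibrium, and it is all-positive on the two links.

*Example 2) Asymmetric cooperation.* Let $\alpha^1=0$ and $\alpha^2=3/4$. Then

$$
\hat J^1=6+\tfrac12\big((2s+t)^2-t^2\big),\qquad \hat J^2=6+\tfrac12\big((2s+t)^2-s^2\big).
$$

Every profile with $t=-2s$ and $|s|<1/2$ is an all-positive equilibrium. Here even the total flow $2-s$ on the first link is not unique.

Hence the theorems of [1] cannot hold for all degrees of cooperation.

## IV. Uniqueness of Equilibrium

Throughout, we use the type-B costs of [1], [2].

**Assumption B.** Each $T_l$ is positive, strictly increasing, convex and continuously differentiable on an interval $[0,C_l)$, where $0<C_l\le\infty$. It equals $+\infty$ from $C_l$ on.

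By an equilibrium we always mean one with finite delays, that is, with $f_l<C_l$ for all $l$. The Kuhn–Tucker equations in [1] presuppose this, and it is automatic when there are no capacities.

Put $M_l(x)=T_l(x)+xT_l'(x)$. By (1), the marginal cost $K^i_l=\partial\hat J^i/\partial f^i_l$ is

$$
K^i_l(\mathbf f)=(1-2\alpha^i)\big(T_l(f_l)+f^i_lT_l'(f_l)\big)+\alpha^iM_l(f_l). \tag{2}
$$

For $0\le x<y<C_l$, Assumption B gives

$$
0<T_l(y)-T_l(x)\le (y-x)T_l'(y)\le yT_l'(y)-xT_l'(x).
$$

Therefore

$$
T_l'>0\ \text{ on }(0,C_l),\qquad M_l-2T_l\ \text{ is nondecreasing}. \tag{3}
$$

### A. Parallel links network topology

The all-positive flows theorem for parallel links is a special case of Theorem 1 below. The other claim about this topology in [1], quoted there from [2], is that low cooperation gives uniqueness without any positivity assumption. We include it for completeness. The proof is the exchange argument of [8, Sec. 4] applied to (2), and nothing later depends on it.

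**Proposition 1.** *Consider parallel links under Assumption B. If $\alpha^i\le1/2$ for all $i$, with equality for at most one user, then there is at most one equilibrium.*

**Proof.** Suppose that $\mathbf f\ne\mathbf g$ are equilibria, and let $P=\{l:f_l>g_l\}$. We choose a user $i$ and links $p,q$ with $f^i_p>g^i_p$ and $f^i_q<g^i_q$, as follows.

If $P\neq\emptyset$, some user sends more over $P$ in $\mathbf f$ than in $\mathbf g$. We take that user, with $p\in P$ and $q\notin P$. If $P=\emptyset$, the total flows agree, so at least two users change strategy. We take one of them with $\alpha^i<1/2$.

In both cases,

$$
K^i_p(\mathbf g)<K^i_p(\mathbf f)\le K^i_q(\mathbf f)\le K^i_q(\mathbf g)\le K^i_p(\mathbf g).
$$

The first and third inequalities follow from (2) and (3). The other two hold because user $i$ can shift flow from $p$ to $q$ in $\mathbf f$, and from $q$ to $p$ in $\mathbf g$. This is a contradiction. ∎

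### B. All-positive flows in general topology

When no degree equals $1/2$, define

$$
\beta=1+\sum_{i\in\mathcal I}\frac{\alpha^i}{1-2\alpha^i}.
$$

**Definition 3.** The degrees of cooperation are *exceptional* if at least two of them equal $1/2$, or if none equals $1/2$ and $-(I-1)/2\le\beta<0$.

If all degrees are below $1/2$, then $\beta\ge1$. If all are above $1/2$, then $\beta\le1-I$. Neither case is exceptional.

**Theorem 1.** *Consider any network under Assumption B, with degrees of cooperation that are not exceptional. If two equilibria $\mathbf f$ and $\mathbf g$ are all-positive on the same set $\mathcal L_1$, then $\mathbf f=\mathbf g$.*

**Proof.** Fix users $i$ and $j$. The vector $\mathbf f^j-\mathbf g^j$ has zero net outflow at every node and vanishes outside $\mathcal L_1$. At either equilibrium, user $i$ can therefore add a small multiple of it, of either sign, to its own strategy. So the derivative of $\hat J^i$ in this direction is zero at both equilibria. Subtracting gives

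$$
\sum_{l\in\mathcal L_1}\big(K^i_l(\mathbf f)-K^i_l(\mathbf g)\big)\big(f^j_l-g^j_l\big)=0\qquad\text{for all } i,j. \tag{4}
$$

If no degree equals $1/2$, let $w_i=1/(1-2\alpha^i)$. By (2), $\sum_iw_iK^i_l(\mathbf f)=H_l(f_l)$, where

$$
H_l=(I-1)T_l+\beta M_l=(I-1+2\beta)T_l+\beta(M_l-2T_l).
$$

By (3), all the $H_l$ are strictly increasing if $\beta\ge0$, and all are strictly decreasing if $\beta<-(I-1)/2$. If instead one user has degree $1/2$, give it weight $2$ and the others weight $0$. Then $H_l=M_l$, which is strictly increasing.

Multiply (4) by $w_i$ and sum over $i$ and $j$:

$$
\sum_{l\in\mathcal L_1}\big(H_l(f_l)-H_l(g_l)\big)(f_l-g_l)=0.
$$

The terms with $f_l\ne g_l$ would all have the same strict sign. Hence $f_l=g_l$ for every $l$.

By (2), equation (4) with $j=i$ now reads

$$
(1-2\alpha^i)\sum_{l\in\mathcal L_1}T_l'(f_l)\,(f^i_l-g^i_l)^2=0.
$$

Since $T_l'(f_l)>0$ on $\mathcal L_1$, we get $\mathbf f^i=\mathbf g^i$ whenever $\alpha^i\ne1/2$. At most one user remains, and its flows agree because the totals do. ∎

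### C. General degree of cooperation

This subsection extends Theorem 1 and shows that the exceptional degrees must be excluded. It plays no part in the proof above.

Following [1, Definition 2], let $\hat J^i=\sum_k\alpha^i_kJ^k$. Here $A=(\alpha^i_k)$ is a nonnegative matrix whose row $i$ belongs to user $i$. We do not normalize the rows, since positive scaling leaves the equilibria unchanged. Write $a=(\alpha^i_i)_i$ for the diagonal, $\mathbf 1$ for the all-ones vector, and $\sigma(y)=\sum_ky_k$. The marginal costs become

$$
K^i_l(\mathbf f)=\alpha^i_i\,T_l(f_l)+T_l'(f_l)\sum_k\alpha^i_kf^k_l. \tag{5}
$$

We use Farkas' lemma [11] in the following form. If the system $Ay=a$, $c\cdot y\le\gamma$ has no real solution, then there are a vector $w$ and a number $q\ge0$ with $A^{\mathsf T}w=qc$ and $w\cdot a>q\gamma$.

**Theorem 2.** *Let $A$ be a nonnegative matrix, and consider two systems in $y\in\mathbb R^I$:*

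$$
\text{(i)}\ \ Ay=0,\ \ \sigma(y)=0,\ \ y\ne0;\qquad\quad \text{(ii)}\ \ Ay=a,\ \ \sigma(y)\le-1.
$$

1. *If neither system has a solution, then in every network under Assumption B, two equilibria that are all-positive on the same set coincide.*
2. *If either system has a solution, then for some $m\ge1$ and some demands, two parallel links with delay $1+x^m$ carry two distinct equilibria that are all-positive on both links.*

For invertible $A$, the condition in part 1 is simply $\sigma(A^{-1}a)>-1$.

**Proof.** 1) Let $\mathbf f,\mathbf g$ be equilibria that are all-positive on $\mathcal L_1$. Identity (4) holds as before. Since (ii) has no solution, there are $w$ and $q\ge0$ with $A^{\mathsf T}w=q\mathbf 1$ and $w\cdot a+q>0$. By (5), $\sum_iw_iK^i_l(\mathbf f)=H_l(f_l)$, where

$$
H_l=(w\cdot a+q)T_l+q(M_l-2T_l).
$$

This function is strictly increasing by (3). The weighted sum of (4) thus gives $f_l=g_l$ for all $l$, as in Theorem 1.

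Put $z^i_l=\sum_j\alpha^i_j(f^j_l-g^j_l)$. By (5), $K^i_l(\mathbf f)-K^i_l(\mathbf g)=T_l'(f_l)z^i_l$. Multiplying (4) by $\alpha^i_j$ and summing over $j$ gives

$$
\sum_{l\in\mathcal L_1}T_l'(f_l)(z^i_l)^2=0.
$$

So for each $l\in\mathcal L_1$, the vector $y=(f^j_l-g^j_l)_j$ satisfies $Ay=0$ and $\sigma(y)=0$. Since (i) has no solution, $y=0$.

2) Let $T(x)=1+x^m$ with $m\ge1$. By (5), a link carrying the user flows $u\in(0,\infty)^I$ has the vector of marginal costs

$$
\kappa(u)=T(\sigma(u))\,a+T'(\sigma(u))\,Au.
$$

It suffices to find positive vectors $u\ne v$ with $\kappa(u)=\kappa(v)$. Indeed, take the demands $u+v$, and route $u$ on one link and $v$ on the other. Each user then has equal marginal costs on the two links. Its cost on a link, as a function of its own flow $x$, is $(\alpha^i_ix+c)\,T(x+c')$ with $c,c'\ge0$. This is a product of nonnegative nondecreasing convex functions, so it is convex. The profile is therefore an equilibrium, and exchanging the links gives a different one.

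If $y$ solves (i), take $m=1$, $u=\mathbf 1$ and $v=\mathbf 1+\varepsilon y$ with small $\varepsilon>0$.

If $y$ solves (ii), take $m=-\sigma(y)\ge1$ and define, for $x>0$,

$$
u(x)=\frac{(m/I)\mathbf 1+(1-x^m)\,y}{m\,x^{m-1}}.
$$

Then $\sigma(u(x))=x$, and $\kappa(u(x))=2a+(m/I)A\mathbf 1$ does not depend on $x$. Since $u(1)=\mathbf 1/I$ is positive, $u(1)$ and $u(x)$ form the required pair for any $x\ne1$ close enough to $1$. ∎

**Corollary 1.** *For every exceptional choice of degrees in (1), the conclusion of Theorem 1 fails in some game on two parallel links satisfying Assumption B.*

**Proof.** For the costs (1), we have $a_i=1-\alpha^i$ and

$$
(Ay)_i=(1-2\alpha^i)y_i+\alpha^i\sigma(y).
$$

If $\alpha^j=\alpha^k=1/2$ with $j\ne k$, the difference of the $j$th and $k$th unit vectors solves (i). Otherwise no degree equals $1/2$ and $-(I-1)/2\le\beta<0$. Set

$$
y_i=1-\frac{I-1}{\beta}\cdot\frac{\alpha^i}{1-2\alpha^i}.
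$$

Then $\sigma(y)=1+(I-1)/\beta\le-1$ and $(Ay)_i=1-\alpha^i$, so $y$ solves (ii). In both cases, part 2 of Theorem 2 applies. ∎

## V. Concluding Remarks

When all users occupy the same links, they all have the same two-sided feasible directions. Identity (4) records this fact, and it is the only place where the network enters the proof of Theorem 1. For that reason, parallel links and general topologies need no separate treatment.

For type-B costs and finite delays, the all-positive flows theorem of [1] holds in all networks exactly when the degrees of cooperation are not exceptional. Theorem 2 gives the corresponding condition for general weights. Both results compare equilibria on one common set of links, so they do not exclude further equilibria in which users occupy different links, such as those observed numerically in [1].
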